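# ROBUSTNESS, SECOND MOMENTS, AND THE LIMITS OF SIMULTANEOUS OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitamura, Otsu, and Evdokimov (2013) showed that one estimator of a moment restriction model is asymptotically minimax over Hellinger balls of radius $r/\sqrt n$ around a fixed law, for all radii and all scalar targets at once. This paper determines how much of that property survives when the ideal law also varies locally, with second moments at most $1+\lambda$ times their central value. The moment function is assumed smooth and, for the lower bounds, unbounded in every parameter direction. For known $\lambda$, one radius and one linear target, an explicit estimator attains the original minimax formula at the inflated variance. For every $\lambda>0$, however, a family of distinct target-radius pairs with positive radii has a common minimax estimator if and only if the targets are linearly independent. In particular, no estimator is minimax at two positive radii. With $p$ parameters and $0<r\le1$, the best normalized risk that one estimator can guarantee for all targets is of exact order $1+\lambda+\lambda r\sqrt p$.

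*Keywords:* Hellinger Distance, Minimax Lower Bound, Robust Estimation.

## 1. Introduction

Let $x\in\mathcal X$ be an observation and $\theta\in\Theta\subset\mathbb R^p$ a parameter. An ideal law $P_0$ determines the value $\theta_0$ through a known function $g:\mathcal X\times\Theta\to\mathbb R^m$:

$$E_{P_0}[g(x,\theta_0)]=0. \tag{1.1}$$

The sample $x_1,\dots,x_n$ is iid from a nearby law $Q$, and the target is $a'\theta_0$ for a vector $a\neq0$. Write

$$G=E_{P_0}[\partial g(x,\theta_0)/\partial\theta'],\quad \Omega=E_{P_0}[g(x,\theta_0)g(x,\theta_0)'],\quad \Sigma=G'\Omega^{-1}G,\quad B(a)=a'\Sigma^{-1}a.$$

Building on Beran (1977), Kitamura, Otsu, and Evdokimov (2013, henceforth KOE) let $Q$ range over a Hellinger ball of radius $r/\sqrt n$ around $P_0$. Among regular Fisher consistent estimators, the smallest limit of the maximal scaled mean squared error (MSE) is

$$(1+4r^2)B(a), \tag{1.2}$$

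and the minimum Hellinger distance estimator (MHDE) attains it. The MHDE depends on neither $a$ nor $r$, so its user need not choose a target or assess the contamination in advance. Antoine and Dovonon (2021) obtain this property for another estimator. Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) treat other forms of local misspecification. These theories rest on Gaussian approximations.

In (1.2) the ideal law stays fixed as $n$ grows, so events of probability $O(1/n)$ carry a vanishing share of its variance. An observation of size $\sqrt n$ can then safely be discarded. But a sample of size $n$ cannot confirm that such events are negligible, and a very large firm or a market crash may belong to the population of interest. We therefore let the ideal law vary near $P_0$ and allow rare events to add a fraction $\lambda$ to its second moments. This raises the efficiency bound to $(1+\lambda)B(a)$. We ask whether (1.2), adjusted accordingly, can be attained uniformly.

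For smooth moment functions that are unbounded in every parameter direction (Assumptions 3.1 and 3.2), and for any $\lambda>0$, the answer has four parts.

1. For one target and one radius, the adjusted bound is the exact minimax risk.
2. Several distinct target-radius pairs with positive radii can be served optimally by one estimator exactly when the targets are linearly independent. An estimator can thus be optimal for $p$ such pairs, and never for $p+1$.
3. Serving all targets at a radius $0<r\le1$ makes the normalized risk of order $1+\lambda+\lambda r\sqrt p$, with universal constants.
4. An estimator that attains (1.2) at $P_0$ on full Hellinger balls of every radius has infinite uniform risk, even without contamination.

The closest work on second moment classes concerns the mean. Catoni (2012) introduced soft truncation that gives the Gaussian leading constant for deviation probabilities. Lee and Valiant (2022) removed the need to know the variance, and van Parys and Zwart (2026) found exact large deviation exponents. These constants are sharp as the error probability tends to zero. Devroye, Lerasle, Lugosi, and Oliveira (2016) showed that, under finite variance alone, sub-Gaussian estimation is impossible over wide ranges of confidence levels; the fourth result is similar in spirit. For quadratic risk, the methods of Donoho and Liu (1991) and Polyanskiy and Wu (2019) give answers up to constant factors. Gupta, Hopkins, and Price (2024) found a bounded loss factor in passing from scalar to vector robust estimation. We know of no earlier counterpart of the first three results.

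## 2. Preliminaries

**Definition 2.1.** *For probability measures $P$ and $Q$ on $\mathcal X$, let $H(P,Q)^2=\int(dP^{1/2}-dQ^{1/2})^2$ and $B_H(P,\epsilon)=\{Q:H(P,Q)\le\epsilon\}$.*

Our exact upper bounds come from the following inequality. It says that for a mean, the formula (1.2) is a finite sample bound with no remainder.

**Lemma 2.1.** *Let $n\ge1$, $\sigma>0$, $\epsilon\ge0$, and let $y:\mathcal X\to\mathbb R$ be measurable. Put*

$$\varphi=\frac{y}{1+ky^2},\qquad k=\frac1{\sigma^2}\Big(\frac1{2n}+\epsilon^2\Big).$$

*If $E_P[y^2]\le\sigma^2$ and $H(P,Q)\le\epsilon$, then*

$$\int\Big(\frac1n\sum_{i=1}^n\varphi(x_i)-E_P[y]\Big)^2dQ^{\otimes n}\le\frac{E_Q[\varphi^2]}n+\big(E_Q[\varphi]-E_P[y]\big)^2\le\sigma^2\Big(\frac1n+4\epsilon^2\Big). \tag{2.1}$$

**Remark 2.1.** No moment condition is placed on $Q$. Either of the two terms in the middle of (2.1) can exceed its counterpart on the right, so they must be bounded jointly. The related population problem, of minimizing $H$ given two means and two variances, is solved by Nishiyama (2020).

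**Remark 2.2.** The function $y/(1+ky^2)$ is the familiar Cauchy score. What matters is the value of $k$. The proof of Theorem 3.2 shows that every uniformly minimax estimator must respond to an isolated large observation with the same cubic coefficient, whatever its form.

## 3. Robust Estimation Theory

**Assumption 3.1.**

**(i):** *$\Theta$ is compact and convex, and $\theta_0$ is an interior point and the only zero of $\theta\mapsto E_{P_0}[g(x,\theta)]$;*

**(ii):** *$g(x,\cdot)$ is continuously differentiable for each $x$, and $|g(x,\theta)|+|\partial g(x,\theta)/\partial\theta'|\le F(x)$ for a known finite function $F$ with $E_{P_0}[F^2]<\infty$;*

**(iii):** *$\Omega$ is nonsingular and $G$ has rank $p$.*

**Assumption 3.2.** *For each $z\in\mathbb R^p$ there are points $x_n(z)\in\mathcal X$ with $g(x_n(z),\theta_0)/\sqrt n\to-Gz$ and $F(x_n(z))=O(\sqrt n)$.*

Assumption 3.1 asks for two moments only. Assumption 3.2 is used only for lower bounds. It concerns the sample space and does not require $P_0$ to have heavy tails. It fails for bounded $g$, and Section 4 verifies it in standard models.

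An *estimator* is any sequence of measurable maps $\mathcal X^n\to\mathbb R^p$. The symbols $\preceq$ and $\prec$ denote the semidefinite and definite orders.

**Definition 3.1.** *Let $\mathcal P_n(\lambda,c)$ be the set of pairs $(P,\theta)$ such that*

$$E_P[g(x,\theta)]=0,\qquad E_P[g(x,\theta)g(x,\theta)']\preceq(1+\lambda)\Omega, \tag{3.1}$$

*and $H(P,P_0)\le c/\sqrt n$, $|\theta-\theta_0|\le c/\sqrt n$, $E_P[F^2]\le c$. A **problem** is a pair $(a,r)$ with $a\ne0$ and $r\ge0$; pairs with equal radii and proportional vectors are the same problem. The **uniform risk** of $\hat\theta$ is*

$$R_\lambda(\hat\theta;a,r)=\lim_{c\to\infty}\limsup_{n\to\infty}\sup_{(P,\theta)\in\mathcal P_n(\lambda,c)}\ \sup_{Q\in B_H(P,r/\sqrt n)}\int c\wedge n\{a'(\hat\theta-\theta)\}^2dQ^{\otimes n}. \tag{3.2}$$

*The **pointwise risk** $R^\circ(\hat\theta;a,r)$ is (3.2) with $(P,\theta)$ fixed at $(P_0,\theta_0)$.*

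The pointwise risk is KOE's criterion on the full Hellinger ball. The conditions involving $c$ only shrink the class, so our lower bounds also hold for the whole class (3.1). The benchmark is

$$R^*_\lambda(a,r)=(1+\lambda)(1+4r^2)B(a).$$

We now construct the estimators. Let $\tilde\theta$ minimize $|\sum_{i=1}^n g(x_i,\theta)\mathbb I\{F(x_i)\le\sqrt n\}|$. Take $n_0\to\infty$ with $n_0/n\to0$. From the first $n_0$ observations alone, compute the identity-weighted GMM estimate and the sample analogs $\tilde G,\tilde\Omega$ at that estimate, using fixed full rank matrices if they are rank deficient. Put $\tilde\Sigma=\tilde G'\tilde\Omega^{-1}\tilde G$ and $\tilde K=-\tilde\Sigma^{-1}\tilde G'\tilde\Omega^{-1}$. For $\psi:\mathbb R^p\to\mathbb R^p$, define

$$\hat\theta_\psi=\tilde\theta+\frac1{\sqrt n}\sum_{i>n_0}\psi\Big(\frac{\tilde Kg(x_i,\tilde\theta)}{\sqrt n}\Big)\mathbb I\{F(x_i)\le n^{3/4}\}. \tag{3.3}$$

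Given problems $(a_j,r_j)$, $j=1,\dots,p$, whose vectors form a basis, we specify $\psi$ by

$$a_j'\psi(z)=\frac{a_j'z}{1+\tilde\kappa_j(a_j'z)^2},\qquad\tilde\kappa_j=\frac{1/2+r_j^2}{(1+\lambda)a_j'\tilde\Sigma^{-1}a_j}. \tag{3.4}$$

The first theorem solves a single problem.

**Theorem 3.1.** Let Assumption 3.1 hold and let $(a,r)$ be a problem.

**(i):** If Assumption 3.2 holds and $\lambda>0$, every estimator satisfies $R_\lambda(\hat\theta;a,r)\ge R_\lambda^*(a,r)$.

**(ii):** If $\lambda\ge0$ and $(a,r)$ is one of the problems in (3.4), then $R_\lambda(\hat\theta_\psi;a,r)\le R_\lambda^*(a,r)$. Moreover, $\sqrt n(\hat\theta_\psi-\theta_0)\xrightarrow{d}N(0,\Sigma^{-1})$ under $P_0$.

**Remark 3.1.** For a single problem, rare legitimate observations cost only the increase in the efficiency bound, although they cannot be told apart from outliers. Taking $\lambda=0$ in (ii) shows that (1.2) is attainable at any prescribed radius with two moments. KOE assume more than two, and four near $\theta_0$.

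The next theorem identifies exactly which problems can be solved together.

**Theorem 3.2.** Let Assumptions 3.1 and 3.2 hold and $\lambda>0$. Let $\{(a_j,r_j)\}_{j\in\mathcal J}$ be distinct problems with $r_j>0$.

**(i):** If the family $(a_j)_{j\in\mathcal J}$ is linearly independent, some estimator satisfies $R_\lambda(\hat\theta;a_j,r_j)=R^*_\lambda(a_j,r_j)$ for all $j$.

**(ii):** Otherwise there is $\gamma>0$ such that every estimator satisfies

$$\sup_{j\in\mathcal J}\frac{R_\lambda(\hat\theta;a_j,r_j)}{R^*_\lambda(a_j,r_j)}\ge1+\gamma.$$

**Remark 3.2.** A repeated vector makes the family dependent. Hence no estimator is minimax for one target at two positive radii, however close. Similarly, at a common positive radius no estimator is minimax for $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$. These statements hold for arbitrarily small $\lambda$, and for estimators that know $P_0$.

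**Remark 3.3.** The obstruction does not appear in a Gaussian limit. Normalize $(1+\lambda)B(a)=1$, and consider laws under which the point $x_n(z)$ is rarely sampled. Minimaxity forces the symmetrized average response of $\sqrt n\,a'\hat\theta$ to that point to be

$$a'z-(\tfrac12+r^2)(a'z)^3+O(|z|^4).$$

The response of one estimator is linear in $a$ and free of $r$. The cubic term is neither.

Theorem 3.2 does not give the size of $\gamma$. When all targets are required, the loss can be determined up to constants, and it is unbounded in the dimension.

**Theorem 3.3.** Let Assumption 3.1 hold, $\lambda>0$ and $0<r\le1$.

**(i):** If Assumption 3.2 holds, every estimator satisfies

$$\sup_{a\ne0}\frac{R_\lambda(\hat\theta;a,r)}{B(a)}\ge\frac1{25}\big(1+\lambda+\lambda r\sqrt p\big).$$

**(ii):** The estimator (3.3) with

$$\psi(z)=\frac z{1+\kappa z'\tilde\Sigma z},\qquad\kappa=\frac r{\lambda\sqrt p}, \tag{3.5}$$

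satisfies

$$\sup_{a\ne0}\frac{R_\lambda(\hat\theta_\psi;a,r)}{B(a)}\le7\big(1+\lambda+\lambda r\sqrt p\big).$$

**Remark 3.4.** The supremum over $a$ lies outside the expectation, so the factor $\sqrt p$ does not come from maximizing over noisy directions. Each target taken alone has normalized minimax risk at most $5(1+\lambda)$. The term $\lambda r\sqrt p$ is an interaction between heavy tails and contamination. Guarding one coordinate against outliers creates a small bias in it, and the $p$ biases accumulate in some linear combination.

**Remark 3.5.** The limit in $n$ is taken for each fixed $p$. Since risk increases with $r$, the lower bound for $r=1$ applies to all larger radii. We have not determined the joint order in $(r,p)$ for $r>1$.

The last theorem concerns estimators that keep pointwise optimality at all radii.

**Theorem 3.4.** Let Assumptions 3.1 and 3.2 hold and $\lambda>0$. For every estimator and every problem $(a,r)$,

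$$R^\circ(\hat\theta;a,r)^{1/2}+R_\lambda(\hat\theta;a,0)^{1/2}\ge r\{(4+\lambda)B(a)\}^{1/2}.$$

In particular, if $R^\circ(\hat\theta;a,r)\le(1+4r^2)B(a)$ for an unbounded set of radii, then $R_\lambda(\hat\theta;a,0)=\infty$.

**Remark 3.6.** Under KOE's assumptions, their trimmed MHDE meets this hypothesis; see the bound on the term $A_3$ in the proof of their Theorem 3.2(ii). Its uniform risk is therefore infinite, and no modification that keeps (1.2) on full balls of all radii can repair this. There is no conflict with KOE's analysis, which holds the ideal law fixed.

## 4. Examples

Assumption 3.2 holds for $g(x,\theta)=x-h(\theta)$ on $\mathcal X=\mathbb R^m$, with $F(x)=|x|+C$ and $x_n(z)=-\sqrt nGz$. It also holds in the instrumental variables model $g=v(y-w'\theta)$ when $x=(y,w,v)$ is unrestricted and $F=C|v|(|y|+|w|)$. There one can take $y=n^{1/4}$, $w=0$ and $v=-n^{1/4}Gz$.

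To see the failure of trimming directly, let $g=x-\theta$, $P_0=N(0,1)$ and

$$P=\Big(1-\frac\nu n\Big)N(0,1)+\frac\nu n\,\delta_{\sqrt{\lambda n/\nu}}.$$

This law has mean $\sqrt{\lambda\nu/n}$ and variance at most $1+\lambda$, and $H(P,P_0)^2\le2\nu/n$. Trimming at a level $o(\sqrt n)$ discards the atom. The scaled squared bias tends to $\lambda\nu$, which is unbounded in $\nu$. The estimator (3.3)–(3.4) has asymptotic risk at most $(1+\lambda)(1+4r^2)$ for every $\nu$, even if $P$ is further perturbed within $B_H(P,r/\sqrt n)$.

## 5. Conclusion

For smooth moment functions that are unbounded in every parameter direction, the KOE minimax formula extends exactly to local second moment classes. The existence of one estimator that is optimal for all purposes does not extend. At positive radii, simultaneous optimality stops at linearly independent targets, and covering all targets has a cost that grows like $\sqrt p$ for $r\le1$. A researcher concerned with both heavy tails and contamination therefore has reason to choose the target before robustifying the estimator. The value of $\gamma$ in Theorem 3.2 remains open.

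## References

Antoine, B., and P. Dovonon (2021): "Robust estimation with exponentially tilted Hellinger distance," *Journal of Econometrics*, 224, 330–344.

Armstrong, T. B., and M. Kolesár (2021): "Sensitivity analysis using approximate moment condition models," *Quantitative Economics*, 12, 77–108.

Assouad, P. (1983): "Deux remarques sur l'estimation," *Comptes Rendus de l'Académie des Sciences, Série I*, 296, 1021–1024.

Beran, R. (1977): "Minimum Hellinger distance estimates for parametric models," *Annals of Statistics*, 5, 445–463.

Bonhomme, S., and M. Weidner (2022): "Minimizing sensitivity to model misspecification," *Quantitative Economics*, 13, 907–954.

Catoni, O. (2012): "Challenging the empirical mean and empirical variance: a deviation study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Derumigny, A., and J. Schmidt-Hieber (2023): "On lower bounds for the bias-variance trade-off," *Annals of Statistics*, 51, 1510–1533.

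Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016): "Sub-Gaussian mean estimators," *Annals of Statistics*, 44, 2695–2725.

Donoho, D., and R. Liu (1991): "Geometrizing rates of convergence, II," *Annals of Statistics*, 19, 633–667.

Gupta, S., S. B. Hopkins, and E. Price (2024): "Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation," *Conference on Learning Theory*; arXiv:2311.13010.

Hodges, J. L., and E. L. Lehmann (1951): "Some applications of the Cramér-Rao inequality," *Proceedings of the Second Berkeley Symposium*, 13–22.

Kitamura, Y., T. Otsu, and K. Evdokimov (2013): "Robustness, infinitesimal neighborhoods, and moment restrictions," *Econometrica*, 81, 1185–1201. Numbering refers to the version of November 18, 2011.

Lee, J. C. H., and P. Valiant (2022): "Optimal sub-Gaussian mean estimation in $\mathbb R$," *62nd IEEE Symposium on Foundations of Computer Science*.

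Nishiyama, T. (2020): "A tight lower bound for the Hellinger distance with given means and variances," arXiv:2010.13548.

Polyanskiy, Y., and Y. Wu (2019): "Dualizing Le Cam's method for functional estimation," arXiv:1902.05616.

van der Vaart, A. (1998): *Asymptotic Statistics*. Cambridge University Press.

van Parys, B. P. G., and B. Zwart (2026): "Optimal estimators for heavy-tailed mean estimation via convex analysis," arXiv:2606.27899.

# SUPPLEMENTAL APPENDIX

## A.1 Proofs of Main Results

**Notation.** Let $C$ be a generic constant, $\|\cdot\|$ the $L_2$ norm, and

$$g_0=g(\cdot,\theta_0),\qquad K=-\Sigma^{-1}G'\Omega^{-1},\qquad V=(1+\lambda)\Sigma^{-1}.$$

Thus $KG=-I$ and $K\Omega K'=\Sigma^{-1}$. If $|\varphi|\le M$ and $H(P,Q)\le\epsilon$, writing $dQ^{1/2}=dP^{1/2}+(dQ^{1/2}-dP^{1/2})$ gives

$$E_Q[\varphi^2]^{1/2}\le E_P[\varphi^2]^{1/2}+M\epsilon,\qquad|E_Q[\varphi]-E_P[\varphi]|\le2\epsilon E_P[\varphi^2]^{1/2}+M\epsilon^2. \tag{A.1}$$

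The upper bounds use Lemma A.2. The lower bounds in Theorems 3.1–3.3 use Lemma A.4, which reduces an arbitrary estimator to a function of Poisson counts.

### A.1.1. Proof of Lemma 2.1

The first inequality is the bias-variance decomposition. For the second, scale so that $\sigma=1$. Let $f$ and $f+h$ be the root densities of $P$ and $Q$ with respect to a common measure. Put $u=yf$ and $w=1/(1+ky^2)$, so that $\|u\|\le1$ and $\|h\|\le\epsilon$. Define

$$\tilde u=(2w-1)u+2wyh,\qquad\tilde h=(2w-1)h-2kwyu.$$

Since $(2w-1)^2+4kw^2y^2=1$, we have $k\tilde u^2+\tilde h^2=ku^2+h^2$ pointwise. Substitution also gives

$$\varphi\cdot(f+h)=\tfrac12(u+\tilde u),$$

$$\varphi\cdot(f+h)^2-yf^2=2wuh+wy(h^2-ku^2)=uh+\tfrac12(u\tilde h+\tilde uh).$$

Write $\|\tilde u\|=1+s$ and $\|\tilde h\|=\epsilon+t$. Then $k(1+s)^2+(\epsilon+t)^2\le k+\epsilon^2$, that is,

$$2(ks+\epsilon t)\le-(ks^2+t^2). \tag{A.2}$$

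The triangle and Cauchy-Schwarz inequalities yield

$$2E_Q[\varphi^2]^{1/2}\le2+s,\qquad2|E_Q[\varphi]-E_P[y]|\le4\epsilon+t+\epsilon s.$$

Using $2k=1/n+2\epsilon^2$, four times the middle expression in (2.1) is at most

$$\frac{(2+s)^2}n+(4\epsilon+t+\epsilon s)^2=\frac4n+16\epsilon^2+8(ks+\epsilon t)+\frac{s^2}n+(t+\epsilon s)^2.$$

The last two terms sum to at most $2(ks^2+t^2)$. By (A.2), the term before them is at most $-4(ks^2+t^2)$. The total is therefore at most $4/n+16\epsilon^2$. ∎

### A.1.2. Proof of Theorem 3.1

*Proof of (i).* We may assume the risk is finite. Apply Lemma A.4 with $J=0$, so that $\phi$ is a constant, and with $u=\pm2rWa/(a'Wa)^{1/2}$. Averaging over the sign gives $R_\lambda(\hat\theta;a,r)\ge(1+4r^2)a'Wa$. Let $W\to V$.

*Proof of (ii).* Use the notation of Lemma A.2, and let $\tilde\kappa$ be the coefficient of $(a,r)$ in (3.4). With $y=a'y_n$, we have $\varphi_n=y/(1+\tilde\kappa y^2/n)$. Define

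$$\sigma_n^2=\max\{(1+\lambda)a'\tilde K\Omega\tilde K'a,\ (1/2+r^2)/\tilde\kappa\},\qquad r_n^2=\tilde\kappa\sigma_n^2-1/2.$$

Then $E_{P_n}[y^2]\le\sigma_n^2$ and $r_n\ge r$, while $\sigma_n^2\to a'Va$ and $r_n\to r$. Lemma 2.1 with $\sigma=\sigma_n$ and $\epsilon=r_n/\sqrt n$ has $k=\tilde\kappa/n$, so

$$E_{Q_n}[\varphi_n^2]+n(E_{Q_n}[\varphi_n]-E_{P_n}[y])^2\le\sigma_n^2(1+4r_n^2).$$

Since $\sqrt nE_{P_n}[y]\to0$, both claims follow from Lemma A.2. ∎

### A.1.3. Proof of Theorem 3.2

*Proof of (i).* Extend the vectors to a basis, give the new vectors any radii, and apply Theorem 3.1.

*Proof of (ii).* Pass to a minimal dependent subfamily, indexed by $j=1,\dots,L$, and normalize $a_j'Va_j=1$. Then $\sum_j\beta_ja_j=0$ with every $\beta_j\ne0$. Suppose first that some estimator has $R_\lambda(\hat\theta;a_j,r_j)\le1+4r_j^2$ for all $j$.

*Step 1: the response to one rare observation.* Fix $z\in\mathbb R^p$. For small $\delta>0$, the matrix

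$$W=(1-\delta^2)V-\delta zz'$$

satisfies $\Sigma^{-1}\preceq W\prec V$. Apply Lemma A.4 with $z_1=z$ and $z_2=-z$, and put

$$\chi_{j,\delta}=\tfrac12a_j'\{\phi(1,0)-\phi(0,1)\}.$$

Since $\phi$ is common to all the problems, $\sum_j\beta_j\chi_{j,\delta}=0$.

Fix $j$, drop it from the notation, and set $y=a'z$. For $q>0$, $s\in\{-1,1\}$ and small $\delta$, take

$$\nu=(\delta,0),\qquad\mu=(\delta q^2,0),\qquad u=2s\{r^2-\delta(1-q)^2\}^{1/2}\frac{Wa}{(a'Wa)^{1/2}}.$$

This choice satisfies (A.5). So does its mirror image, $\nu=(0,\delta)$ and $\mu=(0,\delta q^2)$ with $-u$ in place of $u$.

Let $d=a'u-\delta y$. In the two resulting inequalities (A.6), keep only the terms with total count zero or one. Averaging them and using convexity of the square gives

$$a'Wa+e^{-\delta q^2}\{d^2+\delta q^2(\chi_\delta+d)^2\}\le1+4r^2.$$

Here $a'Wa=1-\delta y^2-\delta^2$, $d\to2sr$, and

$$d^2=4r^2-\delta\{4r^2y^2+4(1-q)^2+4sry\}+O(\delta^2).$$

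Subtract $1+4r^2$ and divide by $\delta$. With $v_s=4sry+(1+4r^2)y^2$, we obtain

$$q^2(\chi_\delta+d)^2\le4r^2q^2+v_s+4(1-q)^2+O(\delta).$$

Thus each $\chi_{j,\delta}$ is bounded as $\delta\to0$. It does not depend on $(q,s)$. Along a common subsequence, $\chi_{j,\delta}\to\chi_j(z)$, where $\sum_j\beta_j\chi_j(z)=0$ and each $\chi=\chi_j(z)$ satisfies

$$(2r+s\chi)^2\le4r^2+\frac{v_s+4(1-q)^2}{q^2}\qquad\text{for all }q>0,\ s=\pm1. \tag{A.3}$$

*Step 2: the cubic term is forced.* For small $z$, choose $q=1+v_s/4$ and write $\kappa=1/2+r^2$. The fraction in (A.3) becomes

$$\frac{v_s}{1+v_s/4}=v_s-\frac{v_s^2}4+\frac{v_s^3}{16}+O(y^4)=4sry+y^2-4sr\kappa y^3+O(y^4).$$

Hence $(2r+s\chi)^2\le\{2r+s(y-\kappa y^3)\}^2+O(y^4)$. Because $r>0$, taking square roots gives $s\chi\le s(y-\kappa y^3)+O(y^4)$. The two signs together imply

$$\chi_j(z)=a_j'z-(\tfrac12+r_j^2)(a_j'z)^3+O(|z|^4).$$

Multiply by $\beta_j$ and sum. The left sides and the linear terms both sum to zero. A homogeneous cubic that is $O(|z|^4)$ vanishes, so

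$$\sum_{j=1}^L\beta_j(\tfrac12+r_j^2)(a_j'z)^3=0\qquad\text{for all }z. \tag{A.4}$$

*Step 3: contradiction.* If $L=2$, we may take $a_1=a_2$ and $\beta_1=-\beta_2$. Then (A.4) gives $r_1=r_2$, although the problems are distinct.

If $L\ge3$, minimality makes $y_j=a_j'z$, $j<L$, free coordinates, and $a_L'z=-\sum_{j<L}\beta_jy_j/\beta_L$. The monomial $y_1^2y_2$ occurs only in the last term of (A.4), with a nonzero coefficient. This is again a contradiction.

*Step 4: a strict gap.* Suppose no $\gamma>0$ works. For each $l$ there is then an estimator $\hat\theta^{(l)}$ whose $L$ risk ratios are below $1+1/l$. Choose $n_1<n_2<\cdots$ so that for $n\ge n_l$ the double supremum in (3.2), with $\hat\theta^{(l)}$ and $c=l$, is at most $(1+2/l)(1+4r_j^2)$ for every $j$. Use $\hat\theta^{(l)}$ when $n_l\le n<n_{l+1}$. The double supremum increases with $c$, so this estimator attains all $L$ bounds. Steps 1–3 exclude that. ∎

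### A.1.4. Proof of Theorem 3.3

*Proof of (i).* We combine the hypercube of Assouad (1983) with a change of expectation bound of the type used by Derumigny and Schmidt-Hieber (2023).

After a linear change of parameter, $\Sigma=I$. Let $\bar R$ be the supremum in the statement, assumed finite. Theorem 3.1 gives $\bar R\ge1+\lambda$. Put

$$M=6\bar R^{1/2}/r,\qquad s=\lambda/M^2,$$

so that $s\le r$. Apply Lemma A.4 with $W=I$ and $z_j=Me_j$, $j=1,\dots,p$, to a countable dense set of unit vectors containing the coordinate vectors $e_j$. Take $u=0$ throughout. For each $\omega\in\{0,1\}^p$, the vector $\nu=s\omega$ satisfies the first condition in (A.5).

Define the bias $b(\omega)=E_{s\omega}[\phi(N)]-Ms\omega$. Taking $\mu=\nu$ in (A.6), using Jensen's inequality, and maximizing over $a$ gives $|b(\omega)|^2\le\bar R$.

Now suppose $\omega_j=0$. Taking $\mu=s\omega+r^2e_j$ and $a=e_j$ gives $E_\mu[\phi_j(N)^2]\le\bar R$. Let $\pi_s$ be the Poisson mass function with mean $s$. By Cauchy-Schwarz,

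$$\big|E_{s(\omega+e_j)}[\phi_j]-E_{s\omega}[\phi_j]\big|^2\le\bar R\sum_{k\ge0}\frac{\{\pi_s(k)-\pi_0(k)\}^2}{\pi_{r^2}(k)}.$$

Since $s\le r\le1$, the sum equals

$$e^{r^2}\{(1-e^{-s})^2+e^{-2s}(e^{s^2/r^2}-1)\}\le e\{s^2+(e-1)s^2/r^2\}\le9s^2/r^2.$$

The expectation of $\phi_j$ therefore moves by at most $Ms/2$, while its target moves by $Ms$. It follows that

$$\tfrac12\{b_j(\omega)^2+b_j(\omega+e_j)^2\}\ge(Ms/4)^2.$$

Summing over $j$ and averaging over the cube,

$$\bar R\ge\frac{pM^2s^2}{16}=\frac{p\lambda^2r^2}{576\,\bar R}.$$

Thus $24\bar R\ge\lambda r\sqrt p$. Adding $\bar R\ge1+\lambda$ proves the claim.

*Proof of (ii).* Use the notation of Lemma A.2 and normalize $B(a)=1$. Put $y=\tilde\Sigma^{1/2}y_n$ and $v=\tilde\Sigma^{-1/2}a$. Then $|v|\to1$, $E_{P_n}[yy']\preceq(1+\lambda+o(1))I$, and

$$\varphi_n=\frac{v'y}{1+\kappa|y|^2/n},\qquad|\varphi_n|\le\frac{|v|\sqrt n}{2\sqrt\kappa},\qquad|\varphi_n-v'y|\le|v'y|\min\Big\{\frac{\kappa|y|^2}n,\frac{\sqrt\kappa|y|}{2\sqrt n}\Big\}.$$

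On $\{F\le T\}$ the last bound is $O(1/n)$. Also $E_{P_n}[yy'\mathbb I\{F\le T\}]$ converges to a matrix that tends to $I$ as $T\to\infty$. Hence

$$E_{P_n}[yy'\mathbb I\{F>T\}]\preceq(\lambda+\eta_T+o(1))I,\qquad\eta_T\to0.$$

Apply Cauchy-Schwarz on $\{F>T\}$, recall that $\sqrt nE_{P_n}[y]\to0$, and let $T\to\infty$. With $\zeta^2=\lambda r\sqrt p$, this gives

$$\limsup_n\sqrt n\,|E_{P_n}[\varphi_n]|\le\tfrac12\lambda\sqrt{\kappa p}=\zeta/2.$$

Note that $r/(2\sqrt\kappa)=\zeta/2$ as well. By (A.1) and $r\le1$,

$$\limsup_nE_{Q_n}[\varphi_n^2]^{1/2}\le\sqrt{1+\lambda}+\zeta/2,\qquad\limsup_n\sqrt n\,|E_{Q_n}[\varphi_n]|\le2\sqrt{1+\lambda}+\zeta.$$

Lemma A.2 bounds the risk by $5(\sqrt{1+\lambda}+\zeta/2)^2\le\frac{25}4(1+\lambda+\zeta^2)$. ∎

### A.1.5. Proof of Theorem 3.4

The case $r=0$ is trivial. Take $0<\rho<r$ and $0<\lambda'<\lambda$, and put

$$v=\frac{\Sigma^{-1}a}{B(a)^{1/2}},\qquad t=\frac{4\rho\,v}{\sqrt{4+\lambda'}},\qquad\nu=\frac{\lambda'\rho^2}{4+\lambda'},\qquad z=\sqrt{\lambda'/\nu}\;v.$$

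Then $\frac14t'\Sigma t+\nu=\rho^2$ and $\nu zz'\prec\lambda\Sigma^{-1}$. Lemma A.3 with $W=\Sigma^{-1}$ gives, for some $c$ and all large $n$, a pair $(P_n^*,\theta_n)\in\mathcal P_n(\lambda,c)$ with $P_n^*\in B_H(P_0,r/\sqrt n)$ and

$$D:=\sqrt n\,a'(\theta_n-\theta_0)=a'(t+\nu z)=\rho\{(4+\lambda')B(a)\}^{1/2}.$$

Increase $c$ so that $c\ge D^2$. Then

$$D\le\sqrt c\wedge\sqrt n|a'(\hat\theta-\theta_0)|+\sqrt c\wedge\sqrt n|a'(\hat\theta-\theta_n)|.$$

Take $L_2$ norms under $P_n^{*\otimes n}$, and let $n\to\infty$, $\rho\to r$ and $\lambda'\to\lambda$. This proves the inequality. The last claim follows because $r\sqrt{4+\lambda}-\sqrt{1+4r^2}\to\infty$. ∎

## A.2 Auxiliary Lemmas

**Lemma A.1.** *Let Assumption 3.1 hold, $H(Q_n,P_0)=O(n^{-1/2})$ and $\epsilon_n\to0$. Suppose $f_n(x,\theta)$ is continuous in $\theta$, $|f_n|\le C(F\wedge n^{3/4})$, and $\sup_{|\theta-\theta_0|\le\epsilon_n}|f_n(x,\theta)-f(x)|\to0$ for each $x$. Then, under $Q_n$,*

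$$\sup_{|\theta-\theta_0|\le\epsilon_n}\Big|\frac1n\sum_{i=1}^nf_n(x_i,\theta)-E_{P_0}[f]\Big|\xrightarrow{p}0.$$

*The sum may be restricted to $i>n_0$.*

**Proof.** The function $f^T=f\,\mathbb I\{F\le T\}$ is bounded. Its sample average converges to $E_{P_0}[f^T]$ by Chebyshev's inequality and (A.1). Let $D_n=\sup_{|\theta-\theta_0|\le\epsilon_n}|f_n-f^T|$. Applying (A.1) to $D_n^{1/2}$, which is uniformly $O(n^{3/8})$, and then dominated convergence gives

$$\limsup_n E_{Q_n}[D_n]\le E_{P_0}[|f|\mathbb I\{F>T\}].$$

Use Markov's inequality and let $T\to\infty$. ∎

**Lemma A.2.** *Let Assumption 3.1 hold and let $\psi$ be given by (3.4) or (3.5). Consider any $c$, any sequences $(P_n,\theta_n)\in\mathcal P_n(\lambda,c)$ and $Q_n\in B_H(P_n,r/\sqrt n)$, and any nonrandom sequence of values $(\tilde K,\tilde\Sigma)\to(K,\Sigma)$. Put*

$$y_n=\tilde Kg(\cdot,\theta_n)\mathbb I\{F\le n^{3/4}\},\qquad\varphi_n=\sqrt n\,a'\psi(y_n/\sqrt n).$$

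**(i):** *$\sqrt nE_{P_n}[y_n]\to0$.*

**(ii):** *If $\limsup_n\{E_{Q_n}[\varphi_n^2]+nE_{Q_n}[\varphi_n]^2\}\le A$ for all such sequences, then $R_\lambda(\hat\theta_\psi;a,r)\le A$.*

**(iii):** *$\sqrt n(\hat\theta_\psi-\theta_0)\xrightarrow{d}N(0,\Sigma^{-1})$ under $P_0$.*

**Proof of (i).** By (3.1), $|E_{P_n}[y_n]|\le CE_{P_n}[F\,\mathbb I\{F>n^{3/4}\}]\le Cc\,n^{-3/4}$.

**Proof of (ii).** Note that $H(Q_n,P_0)=O(n^{-1/2})$. We first show that $\sqrt n(\tilde\theta-\theta_0)=O_p(1)$ under $Q_n$.

Let $\bar g(\theta)=n^{-1}\sum_ig(x_i,\theta)\mathbb I\{F(x_i)\le\sqrt n\}$. By Lemma A.1, $\bar g(\theta)$ converges to $E_{P_0}[g(x,\theta)]$ for each $\theta$ and has an $O_p(1)$ Lipschitz constant. The convergence is therefore uniform, and $\tilde\theta$ is consistent. The same lemma shows that $\partial\bar g/\partial\theta'\to G$ uniformly on shrinking neighborhoods of $\theta_0$. With probability tending to one,

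$$|\tilde\theta-\theta_0|\le C|\bar g(\tilde\theta)-\bar g(\theta_0)|\le2C|\bar g(\theta_0)|.$$

The right side is $O_p(n^{-1/2})$ by (A.1) with $M=\sqrt n$, because $|E_{P_0}[g_0\mathbb I\{F\le\sqrt n\}]|\le E_{P_0}[F^2]/\sqrt n$.

Next, $(\tilde K,\tilde\Sigma)$ is consistent under $P_0$ by the uniform law of large numbers. It is consistent under $Q_n$ because $H(Q_n^{\otimes n_0},P_0^{\otimes n_0})^2=O(n_0/n)\to0$. It is independent of $\{x_i\}_{i>n_0}$, so in statements about those observations we may condition on it and treat it as a convergent nonrandom sequence.

Write (3.3) as $\hat\theta_\psi=\tilde\theta+S_n(\tilde\theta)/\sqrt n$. The derivative $\dot\psi$ is uniformly bounded and tends to $I$ at the origin. Apply Lemma A.1 with $\epsilon_n=n^{-1/4}$ to

$$f_n(x,\theta)=\dot\psi\big(\tilde Kg(x,\theta)/\sqrt n\big)\,\tilde K\,\frac{\partial g(x,\theta)}{\partial\theta'}\,\mathbb I\{F(x)\le n^{3/4}\}.$$

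This gives $n^{-1/2}\partial S_n/\partial\theta'\xrightarrow{p}KG=-I$, uniformly on $|\theta-\theta_0|\le n^{-1/4}$. Hence

$$\sqrt n(\hat\theta_\psi-\theta_n)=S_n(\theta_n)+o_p(1).$$

The conditional second moment of $a'S_n(\theta_n)$ is at most $E_{Q_n}[\varphi_n^2]+nE_{Q_n}[\varphi_n]^2$. The truncated loss is bounded and uniformly continuous, so its expectation has upper limit at most $A$. The sequences were arbitrary, which proves (ii).

**Proof of (iii).** Take $P_n=Q_n=P_0$ and $\theta_n=\theta_0$, and let $D_n=\sqrt n\,\psi(y_n/\sqrt n)-\tilde Kg_0$. Since $|\psi(z)-z|\le C(|z|\wedge|z|^3)$, we have $|D_n|\le C\min\{F,F^2/\sqrt n\}$ and $\sqrt nD_n\to0$ pointwise. Dominated convergence gives $\sqrt nE_{P_0}|D_n|\to0$. Thus $S_n(\theta_0)=n^{-1/2}\sum_{i>n_0}\tilde Kg_0(x_i)+o_p(1)$, and the central limit theorem applies. ∎

**Lemma A.3.** *Let Assumptions 3.1 and 3.2 hold. Fix $W$ with $\Sigma^{-1}\preceq W\prec V$, vectors $z_1,\dots,z_J\in\mathbb R^p$, and a sequence $c_n\to\infty$. There are laws $P_{n,t}$, defined for each $t\in\mathbb R^p$ and all large $n$, with the following properties. For $\nu\in[0,\infty)^J$ write*

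$$P_{n,t,\nu}=\Big(1-\sum_j\frac{\nu_j}n\Big)P_{n,t}+\sum_j\frac{\nu_j}n\delta_{x_n(z_j)}.$$

**(i):** *Under $P_{n,0}$, $\log(dP_{n,t}^{\otimes n}/dP_{n,0}^{\otimes n})=t'W^{-1}Y_n-\frac12t'W^{-1}t+o_p(1)$, where $Y_n\xrightarrow{d}N(0,W)$.*

**(ii):** *$\limsup_n nH(P_{n,t,\nu},P_{n,t+u,\mu})^2\le\frac14u'W^{-1}u+\sum_j(\sqrt{\nu_j}-\sqrt{\mu_j})^2$.*

**(iii):** *Suppose $W+\sum_j\nu_jz_jz_j'\prec V$, and let $\theta_n=\theta_0+(t+\sum_j\nu_jz_j)/\sqrt n$. There are laws $P_n^*$ with $H(P_n^*,P_{n,t,\nu})=o(n^{-1/2})$ and $(P_n^*,\theta_n)\in\mathcal P_n(\lambda,c_n)$ for large $n$.*

*If $W=\Sigma^{-1}$, one can take $P_{n,0}=P_0$ and replace $c_n$ in (iii) by a constant.*

**Proof.** If $W=\Sigma^{-1}$, set $P_{n,0}=P_0$ and $b_n=n^{1/4}$. Otherwise write $W-\Sigma^{-1}=\sum_{l=1}^{2p}w_lw_l'$, with the $w_l$ occurring in opposite pairs. By Assumption 3.2, $\eta_k=k^{-1/2}\sum_lg_0(x_k(w_l))\to0$. Choose integers $k_n\ge\sqrt n$ such that $n/k_n\to\infty$ slowly enough that

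$$(n/k_n)\sup_{k\ge\sqrt n}|\eta_k|^2\to0,\qquad n/k_n=o(c_n^2).$$

Set

$$P_{n,0}=\Big(1-\frac{2p}{k_n}\Big)P_0+\frac1{k_n}\sum_l\delta_{x_{k_n}(w_l)},\qquad b_n=(nk_n)^{1/4}.$$

In both cases $b_n=o(\sqrt n)$ and $H(P_{n,0},P_0)=o(c_n/\sqrt n)$. Under $P_{n,0}$,

$$E[g_0]=o(n^{-1/2}),\quad E[g_0g_0']\to\Omega_W:=\Omega+G(W-\Sigma^{-1})G',\quad E[F^2]=O(1),\quad E[F^2\mathbb I\{F>b_n\}]\to0.$$

Let $\xi_n$ be $Kg_0\mathbb I\{F\le b_n\}$ centered under $P_{n,0}$. Then $\sup|\xi_n|=o(\sqrt n)$ and

$$E[\xi_n\xi_n']\to K\Omega_WK'=W,\qquad E[g_0\xi_n']\to\Omega_WK'=-GW.$$

Define $dP_{n,t}=(1+t'W^{-1}\xi_n/\sqrt n)\,dP_{n,0}$.

Part (i) follows by expanding the logarithm and applying Lindeberg's theorem to $Y_n=n^{-1/2}\sum_i\xi_n(x_i)$.

For (ii), expanding the square root gives $nH(P_{n,t},P_{n,t+u})^2\to\frac14u'W^{-1}u$. The claim follows because $H^2$ is subadditive over sums of measures.

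For (iii), write $P_n=P_{n,t,\nu}$ and $h=t+\sum_j\nu_jz_j$. The limits above give $\sqrt nE_{P_n}[g_0]\to-Gh$. Also $P_n\to P_0$ in total variation and $E_{P_n}[F^2]=O(1)$. Therefore $E_{P_n}[f_n]\to E_{P_0}[f]$ whenever $|f_n|\le CF$ and $f_n\to f$ pointwise. Taking $f_n=\sqrt n\{g(\cdot,\theta_n)-g_0\}$, whose limit has mean $Gh$, shows that $E_{P_n}[g(x,\theta_n)]=o(n^{-1/2})$.

To remove this error, let $\zeta=g_0\mathbb I\{F\le T\}$, with $T$ so large that $E_{P_0}[g_0\zeta']$ is nonsingular. The matrices $C_n=\mathrm{Cov}_{P_n}(g(x,\theta_n),\zeta)$ converge to $E_{P_0}[g_0\zeta']$. Define

$$dP_n^*=\{1-(\zeta-E_{P_n}[\zeta])'C_n^{-1}E_{P_n}[g(x,\theta_n)]\}\,dP_n.$$

The density is uniformly $1+o(n^{-1/2})$, and $E_{P_n^*}[g(x,\theta_n)]=0$.

The second moment matrix of $g(x,\theta_n)$ under $P_n^*$ tends to $\Omega+GDG'$, where $D=W-\Sigma^{-1}+\sum_j\nu_jz_jz_j'$. By hypothesis $D\preceq\lambda'\Sigma^{-1}$ for some $\lambda'<\lambda$. Since $G\Sigma^{-1}G'\preceq\Omega$, condition (3.1) holds for large $n$. The conditions involving $c_n$ follow from (ii) and the properties of $P_{n,0}$, and they hold with a constant when $P_{n,0}=P_0$. ∎

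**Lemma A.4.** *Let Assumptions 3.1 and 3.2 hold, and fix $W$ and $z_1,\dots,z_J$ as in Lemma A.3. Let $\mathcal C$ be a countable set of problems on which $\hat\theta$ has finite uniform risk. There is one function $\phi:\{0,1,\dots\}^J\to\mathbb R^p$ such that, for all $(a,r)\in\mathcal C$, $u\in\mathbb R^p$ and $\nu,\mu\in[0,\infty)^J$ with*

$$W+\sum_j\nu_jz_jz_j'\preceq V,\qquad\tfrac14u'W^{-1}u+\sum_j(\sqrt{\nu_j}-\sqrt{\mu_j})^2\le r^2, \tag{A.5}$$

*we have*

$$a'Wa+E_\mu\Big[\Big\{a'\Big(\phi(N)+u-\sum_j\nu_jz_j\Big)\Big\}^2\Big]\le R_\lambda(\hat\theta;a,r). \tag{A.6}$$

*Under $E_\mu$, the coordinates of $N$ are independent Poisson variables with means $\mu_j$.*

**Proof.** Call $(u,\nu,\mu)$ *strict* if the first inequality in (A.5) is strict and, when $r>0$, so is the second. If a triple satisfies (A.5), then $(su,s^2\nu,s^2\mu)$ is strict for $0<s<1$. By Fatou's lemma, it suffices to treat strict triples. Write $d=u-\sum_j\nu_jz_j$, and let $\pi_\mu$ be the mass function of $N$.

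*Step 1: conditioning on the counts.* By diagonalization, choose $c_n\to\infty$ so slowly that, for every problem in $\mathcal C$, the double supremum in (3.2) with $c=c_n$ has upper limit at most $R_\lambda(\hat\theta;a,r)$. Take the laws of Lemma A.3 for this sequence.

Generate a sample from $P_{n,t,\mu}$ by sampling from $P_{n,t}$ and independently overwriting each observation by $x_n(z_j)$ with probability $\mu_j/n$. The vector of overwrite counts converges in law to $\pi_\mu$. Given that it equals $k$, the overwritten positions are uniformly distributed, whatever $\mu$ is.

Let $\Pi$ be the orthogonal projection onto the span of the vectors in $\mathcal C$. Let $T_n^k$ be $\Pi\sqrt n(\hat\theta-\theta_0)$ computed after overwriting with counts $k$. This is a randomized statistic of the sample from $P_{n,t}$.

For a strict triple, use the ideal law $P_n^*$ attached to $(t-u,\nu)$. If $r>0$, Lemma A.3 gives $P_{n,t,\mu}\in B_H(P_n^*,r/\sqrt n)$ for large $n$. If $r=0$, the total variation distance between the two $n$-fold products tends to zero. In either case, for every $t$ and $b$,

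$$\limsup_n\sum_k\pi_\mu(k)E_{P_{n,t}}\big[b\wedge\{a'(T_n^k-t+d)\}^2\big]\le R_\lambda(\hat\theta;a,r). \tag{A.7}$$

*Step 2: passing to the limit.* Take $t=u=0$ and $\mu=\nu$ with small positive coordinates. Then (A.7) shows that each sequence $T_n^k$ is tight under $P_{n,0}$. Along one subsequence, $(T_n^k,Y_n)$ converges in law for every $k$.

By Lemma A.3(i) and Le Cam's third lemma (van der Vaart (1998), Theorem 6.6), the pair also converges under $P_{n,t}$. The law of the limit $(T^k,Y)$ has density $\exp(t'W^{-1}Y-\frac12t'W^{-1}t)$ with respect to its law at $t=0$. Letting $b\to\infty$ in (A.7),

$$\sum_k\pi_\mu(k)E_t\big[\{a'(T^k-t+d)\}^2\big]\le R_\lambda(\hat\theta;a,r)\qquad\text{for all }t. \tag{A.8}$$

*Step 3: averaging over $t$.* We use the information inequality in the manner of Hodges and Lehmann (1951). Put $\beta_k(t)=E_t[T^k]-\Pi t$. By (A.8) with small positive $\mu=\nu$, each $T^k$ is square integrable and each $\beta_k$ is bounded. Differentiating the exponential density shows that $\beta_k$ is smooth and that $\mathrm{Cov}_t(Y,a'T^k)=W\{a+\nabla(a'\beta_k)\}$. Hence

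$$\mathrm{Var}_t(a'T^k)\ge2\,\mathrm{Cov}_t(a'Y,a'T^k)-a'Wa=a'Wa+2a'W\nabla(a'\beta_k).$$

For every finite set $\mathcal K$ of count vectors, (A.8) now gives

$$\sum_{k\in\mathcal K}\pi_\mu(k)\big[a'Wa+2a'W\nabla(a'\beta_k)(t)+\{a'(\beta_k(t)+d)\}^2\big]\le R_\lambda(\hat\theta;a,r).$$

Average over $t\in[-M,M]^p$. Each gradient term averages to $O(1/M)$, because $\beta_k$ is bounded. Along one sequence $M\to\infty$, the average of every $\beta_k$ converges. Call the limit $\phi(k)$; it does not depend on $(a,r,u,\nu,\mu)$. Jensen's inequality yields

$$\sum_{k\in\mathcal K}\pi_\mu(k)\big[a'Wa+\{a'(\phi(k)+d)\}^2\big]\le R_\lambda(\hat\theta;a,r).$$

Letting $\mathcal K$ increase to all count vectors gives (A.6). ∎
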